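# A Short Proof of the Market-Entry Thresholds for Multi-Objective Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jagadeesan, Jordan, and Steinhardt determined how much data a new company needs to match an incumbent that is held to a stricter safety standard. We give a short, self-contained proof of their characterization, with matching upper and lower bounds in every regime. The proof rests on one identity, which writes a company's loss as a sum of four nonnegative terms. The identity gives the optimal data mixture exactly and reduces the scaling laws to a single one-variable minimization. The argument also covers a finite-data incumbent facing a constrained entrant, and it shows that two exceptional values of the decay exponent require a logarithmic correction.

## 1 Introduction

A company that trains large models must trade performance against safety, and an established company is usually watched more closely than a newcomer. Jagadeesan, Jordan, and Steinhardt [JJS24] showed that this asymmetry can offset a large advantage in data. In a marketplace built on high-dimensional ridge regression, they determined, up to constants, the number of samples $N_E^*$ that an entrant needs to match the incumbent.

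Their argument has three stages. It derives a five-term formula for the loss from the Marčenko–Pastur law, estimates this formula under power-law assumptions, and optimizes the regularizer in each of several regimes. The five terms have mixed signs, so lower bounds require control of cancellations. The excess loss is harder still, because the infinite-data loss must also be subtracted.

In this work, we show that the cancellations disappear if the loss is expanded around the average of the two objectives, weighted by the data mixture.

**Model and results.** We use the model of [JJS24] (Section 2) and prove all three of their market-entry theorems. These concern an infinite-data incumbent (Theorem 1), a finite-data incumbent (Theorem 3), and a constrained entrant (Theorem 4). As in the original, constants depend only on the decay exponents $\gamma$ and $\delta$.

Our statements exclude $\delta=\gamma+2$ and, for the constrained entrant, $\delta=1$. The pure power laws are false at these values. Appendix B proves the correct rates there, so every $\gamma,\delta>0$ is covered.

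**Technical tool: A nonnegative decomposition.** Three observations shorten the proof.

1. The expected loss equals the infinite-data loss plus three nonnegative terms (Lemma 5). The loss and the excess loss can therefore be estimated together, term by term.
2. The same identity shows that the loss is monotone in the data mixture. This solves each company's constrained choice of mixture exactly.
3. Each scaling law is a sum of at most three power laws, and one minimization proves it for all sample sizes. The regimes appear only when we read off the largest summand.

The marketplace is defined through a deterministic equivalent of the ridge loss, so the theorems need only its formula. To leave no stage of the original argument as a black box, Appendix A also derives that formula without invoking any theorem of random matrix theory.

### 1.1 Related work

This work relates to *market entry under safety scrutiny* and to *scaling laws for ridge regression*.

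**Market entry under safety scrutiny.** The model, the thresholds, and the multi-objective scaling laws are due to [JJS24], who also survey work on competition between model providers. We know of no other proof of their theorems. Our contributions are the proof, the extension of Theorem 4 to finite $N_I$ and all admissible safety thresholds, and the logarithmic corrections.

**Scaling laws for ridge regression.** The spectral estimates in Lemma 6 are standard in the single-objective setting [CLKZ21, WHS22, Bac24]. So is the view of ridge regression as a noisy population estimator with a larger regularizer (see, e.g., [CM24]).

The closest precedent for Lemma 5 is Theorem 1 of [DFSK24]. It uses operator-valued free probability to obtain a nonnegative decomposition for two label sources when $\beta_2-\beta_1$ is independent of $\beta_1$. That independence fails here, and the resulting cross term produces the third regime of Theorem 4. Mixtures with different covariances and a shared regression function are analyzed in [WCMM26], and elementary upper bounds for ridge regression appear in [MR22].

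Appendix A combines three known devices. These are the leave-one-out resolvent argument [SB95], differentiation with respect to a perturbed penalty (as in [HMRT22]), and the classical fact that convergence of concave functions controls their derivatives.

## 2 Model

We recall the marketplace (Section 2.1), match our notation to the original (Section 2.2), and state the statistical assumptions (Section 2.3).

### 2.1 The marketplace

**Regression.** Inputs $x\in\mathbb R^P$ have covariance $\Sigma$, and we write $\langle v,v'\rangle_\Sigma=v^\top\Sigma v'$. The vectors $\beta_1$ and $\beta_2$ are the performance and safety objectives, with losses $L_j(\beta)=\|\beta-\beta_j\|_\Sigma^2$. A company with $N$ inputs labels a random fraction $a$ of them using $\beta_2$ and the rest using $\beta_1$. It then minimizes $\frac1N\sum_i(y_i-\langle x_i,\beta\rangle)^2+\lambda\|\beta\|^2$. Put

$$\Delta=\beta_1-\beta_2,\qquad \bar\beta=(1-a)\beta_1+a\beta_2,\qquad \bar L=(1-a)L_1+aL_2 .$$

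**Performance.** The effective regularizer $\kappa>0$ is the unique solution of

$$\frac\lambda\kappa+\frac{\operatorname{Tr}S}{N}=1,\qquad S=\Sigma(\Sigma+\kappa I)^{-1}.\tag{1}$$

Let $q=\operatorname{Tr}(S^2)/N<1$, $u=q/(1-q)$, and $m=S\bar\beta$. Performance is measured by the deterministic equivalent

$$L^{\det}=L_1(m)+u\,\bar L(m).\tag{2}$$

For $N=\infty$ we have $\kappa=\lambda$ and $u=0$. The pair $(\beta_1,\beta_2)$ is random, and we write

$$\ell(a,\lambda,N)=\mathbb E L^{\det},\qquad \ell_a(N)=\inf_{0<\lambda<1}\ell(a,\lambda,N),\qquad L^*=\mathbb E\|\Delta\|_\Sigma^2 .$$

**Safety.** The safety violation is $\mathbb EL_2(\bar\beta)=(1-a)^2L^*$. The incumbent $I$ and the entrant $E$ have thresholds $\tau_E>\tau_I\ge L^*/4$. Company $C$ minimizes $\ell(a,\lambda,N_C)$ over $a\in[0,\frac12]$ and $\lambda\in(0,1)$, subject to a violation of at most $\tau_C$. The constraint is equivalent to

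$$a\ge a_C:=1-\sqrt{\min(\tau_C,L^*)/L^*}.$$

**Market-entry threshold.** The threshold $N_E^*$ is the least integer $N_E\ge1$ at which the entrant's optimal loss is at most the incumbent's. It is infinite if there is no such integer.

### 2.2 Relation to the original formulation

The mixture parameter of [JJS24] is $\alpha=1-a$, while the accompanying talk uses $\alpha=a$. Formula (2) is their deterministic equivalent with its terms collected. Indeed, $(1-q)L^{\det}=L_1(m)+qa\,(L_2(m)-L_1(m))$, and substituting $\beta_1-m=(I-S)\beta_1+aS\Delta$ gives their five terms:

$$\begin{aligned}(1-q)L^{\det}={}&\|(I-S)\beta_1\|_\Sigma^2+a^2\|S\Delta\|_\Sigma^2+2a\langle S\Delta,(I-S)\beta_1\rangle_\Sigma\\&-2qa\langle\Delta,(I-S)\beta_1\rangle_\Sigma+qa\big(\|\Delta\|_\Sigma^2-2a\langle\Delta,S\Delta\rangle_\Sigma\big).\end{aligned}$$

Safety is evaluated at the infinite-data ridgeless estimator $\bar\beta$, as in their main theorems [JJS24, Section 2.1]. The talk, and an appendix of their paper, describe a variant that evaluates safety at finite $N$. We do not reprove the results of that appendix. Remark 9 shows that the three-regime formula need not hold in the variant.

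### 2.3 Power-law assumptions

We take $P=\infty$, $\gamma,\delta>0$, and $\rho\in[0,1)$. The covariance $\Sigma$ has eigenvalues $i^{-1-\gamma}$ with eigenvectors $v_i$, and

$$\mathbb E\langle\beta_1,v_i\rangle^2=\mathbb E\langle\beta_2,v_i\rangle^2=i^{-\delta},\qquad \mathbb E\langle\beta_1,v_i\rangle\langle\beta_2,v_i\rangle=\rho\, i^{-\delta}.$$

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\gamma$ and $\delta$. For example, $L^*=2(1-\rho)\sum_i i^{-1-\gamma-\delta}\asymp1-\rho$. The scaling exponents are

$$\nu=\min\big(2(1+\gamma),\gamma+\delta\big),\qquad \nu'=\min(1+\gamma,\gamma+\delta).$$

For a mixture $a\in[0,\frac12]$, set

$$G=a^2L^*,\qquad \eta=\sqrt{G(1-\rho)}\asymp a(1-\rho),\qquad \eta'=(1-2a)\eta .$$

Then $G\lesssim\eta\lesssim1$. A subscript $C$ denotes the value at $a=a_C$, so $G_C=\big(\sqrt{L^*}-\sqrt{\min(\tau_C,L^*)}\big)^2$.

## 3 Warm Up: Entry Against Infinite Data

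We begin with an unconstrained entrant and an incumbent with unlimited data.

**Theorem 1** ([JJS24, Section 3]). *Suppose that $\delta\ne\gamma+2$ and $N_I=\tau_E=\infty$. Then*

$$N_E^*\asymp G_I^{-1/\nu}=\Big(\sqrt{L^*}-\sqrt{\min(\tau_I,L^*)}\Big)^{-2/\nu}.$$

The safety constraint leaves the incumbent with loss $G_I$, however much data it has. The entrant uses only performance labels and reaches loss of order $N^{-\nu}$, so it enters when these two quantities meet. Formally, Theorem 1 is the case $N_I=\infty$ of Theorem 3.

## 4 The Market-Entry Threshold in General

We state the scaling laws (Section 4.1) and then invert them to obtain the thresholds (Sections 4.2 and 4.3).

### 4.1 Technical tool: Scaling laws as sums of powers

**Theorem 2.** *Let $a\in[0,\frac12]$ and $1\le N<\infty$.*

*(i) The optimal loss of company $C$ is $\ell_{a_C}(N_C)$. Moreover, $\ell_a(\infty)=G$.*

*(ii) If $\delta\neq\gamma+2$, then*

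$$\ell_a(N)\asymp G+N^{-\nu}+(\eta/N)^{\frac\nu{\nu+1}}.$$

*(iii) If $\delta\notin\{1,\gamma+2\}$, then*

$$\ell_a(N)-G\asymp R_a(N):=N^{-\nu}+(\eta/N)^{\frac\nu{\nu+1}}+(\eta')^{\frac1{\nu'+1}}(\eta/N)^{\frac{\nu'}{\nu'+1}}.$$

For $a\le\frac14$, the last summand is of order $\eta N^{-\nu'/(\nu'+1)}$. Taking the largest summand in (ii) and (iii) gives the two three-regime scaling laws of [JJS24]. We prove Theorem 2 in Section 5.

### 4.2 An incumbent with finite data

**Theorem 3** ([JJS24, Section 4.2]). *Suppose that $\delta\ne\gamma+2$, $\tau_E=\infty$, and $1\le N_I\le\infty$. Then*

$$N_E^*\asymp\begin{cases}N_I&\text{if }N_I\le\eta_I^{-1/\nu},\\[2pt] (N_I/\eta_I)^{1/(\nu+1)}&\text{if }\eta_I^{-1/\nu}\le N_I\le\eta_IG_I^{-1-1/\nu},\\[2pt] G_I^{-1/\nu}&\text{if }N_I\ge\eta_IG_I^{-1-1/\nu},\end{cases}$$

*where $\eta_I=\sqrt{G_I(1-\rho)}$. If $G_I=0$, the first case applies.*

Thus the entrant's requirement grows more and more slowly as the incumbent collects data.

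*Proof.* Since $a_E=0$, Theorem 2 shows that the entrant's optimal loss is $\asymp N_E^{-\nu}$. The incumbent's optimal loss is $\lesssim1$, so rounding to an integer costs only a constant factor. By Theorem 2(i) and (ii),

$$N_E^*\asymp\ell_{a_I}(N_I)^{-1/\nu}\asymp\min\big\{N_I,\ (N_I/\eta_I)^{1/(\nu+1)},\ G_I^{-1/\nu}\big\}.$$

Consecutive terms of the minimum cross at the two stated breakpoints. The breakpoints are in the stated order, up to a constant, because $G_I\lesssim\eta_I$. ∎

### 4.3 An entrant with a safety constraint

Let $D=G_I-G_E\ge0$ be the gap between the companies' infinite-data losses, and set $R_a(\infty)=0$.

**Theorem 4.** *Suppose that $\delta\notin\{1,\gamma+2\}$ and $1\le N_I\le\infty$. Let $\varepsilon=D+R_{a_I}(N_I)$. If $\varepsilon=0$, then $N_E^*=\infty$. Otherwise,*

$$N_E^*\asymp\varepsilon^{-1/\nu}+\frac{\eta_E}{\varepsilon}\,\varepsilon^{-1/\nu}+\frac{\eta_E}{\varepsilon}\Big(\frac{\eta'_E}{\varepsilon}\Big)^{1/\nu'}.\tag{3}$$

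*In particular, if $N_I=\infty$ and $a_E\le\frac14$, then*

$$N_E^*\asymp\begin{cases}D^{-1/\nu}&\text{if }D\ge\eta_E,\\[2pt] \eta_E\,D^{-(\nu+1)/\nu}&\text{if }\eta_E^{\nu/(\nu-\nu')}\le D\le\eta_E,\\[2pt] (\eta_E/D)^{(\nu'+1)/\nu'}&\text{if }D\le\eta_E^{\nu/(\nu-\nu')},\end{cases}$$

*where $\eta_E=\sqrt{G_E(1-\rho)}$, and $\eta_E^{\nu/(\nu-\nu')}$ is read as $0$ when $\nu=\nu'$.*

The special case is the theorem of [JJS24, Section 4.3]. In general, $\varepsilon$ measures the excess loss that the entrant can afford.

*Proof.* By Theorem 2(i), entry with $N$ samples means that

$$\ell_{a_E}(N)-G_E\le D+\big(\ell_{a_I}(N_I)-G_I\big).$$

By Theorem 2(iii), the left side is $\asymp R_{a_E}(N)$ and the right side is $\asymp\varepsilon$. This settles the case $\varepsilon=0$.

Each nonzero summand of $R_{a_E}(N)$ is a multiple of a negative power of $N$, and it equals $\varepsilon$ when $N$ is the corresponding summand of (3). Entry therefore requires $N$ to be at least a constant times each summand of (3). Conversely, entry holds once $N$ exceeds a large enough constant times their sum. Rounding is harmless because $\varepsilon\lesssim1$. This proves (3).

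In the special case, $\varepsilon=D$ and we may replace $\eta_E'$ by $\eta_E$. The first two summands cross at $D=\eta_E$. If $\nu>\nu'$, the last two cross at $D=\eta_E^{\nu/(\nu-\nu')}\lesssim\eta_E$. If $\nu=\nu'$, the third is $\eta_E^{1/\nu}\lesssim1$ times the second. ∎

## 5 Deriving the Scaling Laws

We decompose the loss (Section 5.1), estimate its three ingredients (Section 5.2), and choose the regularizer (Section 5.3).

### 5.1 A decomposition without cancellation

Let $S_i\in(0,1)$ be the eigenvalues of $S$, and define

$$B_j=\sum_{i\ge1}i^{-1-\gamma-\delta}(1-S_i)^j\qquad(j=0,1,2).$$

Then $B_0\ge B_1\ge B_2$ and $L^*=2(1-\rho)B_0$. Neither $B_j$ nor $u$ depends on $a$.

**Lemma 5.** *Let $a\in[0,1]$ and $c=1-2a(1-a)(1-\rho)\in[\frac12,1]$. Then*

$$\ell(a,\lambda,N)=a^2L^*+c(1+u)B_2+2a(1-2a)(1-\rho)B_1+a(1-a)\,uL^*.\tag{4}$$

*On $[0,\frac12]$, all four terms are nonnegative and $\ell$ is nondecreasing in $a$.*

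*Proof.* Expanding around $\bar\beta$ gives

$$L_1(m)=\|a\Delta+(I-S)\bar\beta\|_\Sigma^2,\qquad \bar L(m)=\|(I-S)\bar\beta\|_\Sigma^2+a(1-a)\|\Delta\|_\Sigma^2.$$

The coordinates of $\bar\beta$ and $\Delta$ along $v_i$ satisfy $\mathbb E\bar\beta_i^2=c\,i^{-\delta}$ and $\mathbb E\Delta_i\bar\beta_i=(1-2a)(1-\rho)i^{-\delta}$. Hence

$$\mathbb EL_1(m)=a^2L^*+2a(1-2a)(1-\rho)B_1+cB_2,\qquad \mathbb E\bar L(m)=cB_2+a(1-a)L^*.$$

Substituting into (2) proves (4). Since $a(1-2a)=a(1-a)-a^2$, we can regroup (4) as

$$\ell=(1+u)B_2+2(1-\rho)\Big[a^2(B_0-B_1)+a(1-a)\big(B_1-B_2+u(B_0-B_2)\big)\Big].$$

Both $a^2$ and $a(1-a)$ increase on $[0,\frac12]$, and their coefficients are nonnegative. ∎

### 5.2 Spectral estimates

Let $\Lambda_j(x)=\log(e+x)$ if $\gamma+\delta=j(1+\gamma)$, and let $\Lambda_j(x)=1$ otherwise. Thus $\Lambda_1\equiv1$ unless $\delta=1$, and $\Lambda_2\equiv1$ unless $\delta=\gamma+2$.

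**Lemma 6.** *Let $N<\infty$, $\lambda\in(0,1)$, and $k=\min(N,\lambda^{-1/(1+\gamma)})$. Then*

$$u\asymp k/N,\qquad B_1\asymp k^{-\nu'}\Lambda_1(k),\qquad B_2\asymp k^{-\nu}\Lambda_2(k).$$

One can think of $k$ as the number of eigendirections that the company learns.

*Proof.* Put $b=1+\gamma$ and $K=\kappa^{-1/b}$, so that $S_i=1/(1+(i/K)^b)$. Since $\kappa S\preceq\Sigma$, equation (1) gives $\kappa\le1+\operatorname{Tr}\Sigma$. Thus $K\gtrsim1$.

Comparison with an integral gives $\operatorname{Tr}S\lesssim K$. For $\lceil K\rceil\le i<2\lceil K\rceil$, both $S_i$ and $1-S_i$ are $\asymp1$. Therefore

$$\operatorname{Tr}S\asymp\operatorname{Tr}S^2\asymp\operatorname{Tr}(S-S^2)\asymp K.$$

Equation (1) now reads $\lambda K^b+K/N\asymp1$, so $K\asymp k$. It also gives

$$1-q=\frac\lambda\kappa+\frac{\operatorname{Tr}(S-S^2)}N\asymp\frac\lambda\kappa+\frac{\operatorname{Tr}S}N=1,$$

so $u\asymp q\asymp k/N$. Finally, $1-S_i\asymp\min(1,(i/k)^b)$, and hence

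$$B_j\asymp k^{-jb}\sum_{i\le k}i^{jb-\gamma-\delta-1}+\sum_{i>k}i^{-1-\gamma-\delta}\asymp k^{-\min(jb,\,\gamma+\delta)}\Lambda_j(k).\qquad∎$$

### 5.3 Choosing the regularizer

*Proof of Theorem 2.* By Lemma 5, the smallest feasible mixture $a_C$ is optimal for every $\lambda$. If $N=\infty$, then $u=0$, and $B_1,B_2\to0$ as $\lambda\to0$ by dominated convergence. With (4), this proves (i).

For finite $N$, Lemmas 5 and 6 give

$$\ell(a,\lambda,N)-G\asymp k^{-\nu}\Lambda_2(k)+\eta'k^{-\nu'}\Lambda_1(k)+\eta k/N.\tag{5}$$

As $\lambda$ ranges over $(0,1)$, the values of $k$ have closure $[1,N]$. To prove (iii), we minimize (5) over this interval with $\Lambda_1=\Lambda_2=1$. The first two terms then have the form $Ak^{-s}$, with $(A,s)=(1,\nu)$ and $(A,s)=(\eta',\nu')$. Write $R=R_a(N)$.

*Lower bound.* We have $k^{-\nu}\ge N^{-\nu}$. A sum of two nonnegative numbers is at least any weighted geometric mean of them, so

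$$Ak^{-s}+\eta k/N\ge A^{\frac1{s+1}}(\eta/N)^{\frac s{s+1}}.$$

These lower bounds are the three summands of $R$.

*Upper bound.* If $\eta\le R$, take $k=N$, which makes each term of (5) at most $R$. Otherwise take $k=\max(1,NR/\eta)\le N$. The definition of $R$ gives $Ak^{-s}\le A(\eta/N)^sR^{-s}\le R$. Also $\eta k/N=\max(\eta/N,R)\lesssim R$, because $\eta/N\lesssim(\eta/N)^{\nu/(\nu+1)}$. This proves (iii).

For (ii), sum the inequality $2a(1-S_i)\le a^2+(1-S_i)^2$ with weights $i^{-1-\gamma-\delta}$ to get $2aB_1\le a^2B_0+B_2$. The third term of (4) is therefore at most a constant times the sum of the first two. It follows that $\ell\asymp G+k^{-\nu}+\eta k/N$, even when $\delta=1$. The minimization above, with $\eta'$ replaced by $0$, gives (ii). ∎

This completes the proofs of Theorems 1–4.

## 6 Discussion

Identity (4) assigns each effect in the marketplace to one term. The first is the permanent cost of mixing the objectives, and the second is the usual ridge error. The third is the interaction between shrinkage and the shift toward the safety objective. The fourth shows that mixed labels act as noise of variance $a(1-a)L^*$. Each regime of the threshold records which of these costs limits a company.

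As in [JJS24], the thresholds concern the marketplace defined by $L^{\det}$. Appendix A justifies that definition for fixed $\lambda$, and we do not claim that the approximation is uniform as $\lambda\to0$. A tight characterization when safety is also evaluated at finite $N$ would need a further idea, because shrinkage can then substitute for safety labels (Remark 9).

## Appendix A. Deriving the deterministic equivalent

Theorems 1–4 do not depend on this appendix. Its purpose is to show that (2) approximates the loss of the actual ridge estimator. The hypotheses cover the setting used in [JJS24], which has independent sub-Gaussian coordinates and $P$ proportional to $N$.

**Proposition 7.** *Let $P<\infty$ and $\lambda>0$. Let $x_1,\dots,x_N$ be i.i.d. copies of $\Sigma^{1/2}z$, where $z$ has independent coordinates with mean $0$, variance $1$, and fourth moments at most $M$. Fix $\beta_1,\beta_2$, and suppose that $\|\Sigma\|$, $\operatorname{Tr}(\Sigma)/N$, $\|\beta_1\|$, and $\|\beta_2\|$ are at most $M$. Label $aN$ of the points, chosen independently of the inputs, using $\beta_2$, and label the rest using $\beta_1$. Then the ridge estimator satisfies*

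$$\mathbb E\big|L_1(\hat\beta)-L^{\det}\big|=O(N^{-1/4}),$$

*where $O(\cdot)$ hides constants that depend only on $\lambda$ and $M$.*

The idea is to add $tL_1$ to the training objective. The test loss is then the derivative of the optimal value at $t=0$, and the expected optimal value can be computed from the mean of the estimator.

We use the Efron–Stein inequality [BLM13, Theorem 3.1]: if $Z$ is a square-integrable function of independent variables $x_1,\dots,x_N$, and $Z_i$ is a function of all of them except $x_i$, then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$. Expanding in coordinates also gives $\mathbb E\langle x_i,v\rangle^4=O(\|v\|^4)$ and, for symmetric $B$, $\operatorname{Var}(z^\top Bz)=O(\|B\|_F^2)$.

*Proof.* Condition on the choice of labels, so that $y_i=\langle x_i,\beta^{(i)}\rangle$ with fixed $\beta^{(i)}\in\{\beta_1,\beta_2\}$. For $|t|\le t_0:=\lambda/(2M)$, let $A=\lambda I+t\Sigma\succeq\frac\lambda2I$. The function

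$$\phi(\theta,t)=\theta+\tfrac1N\operatorname{Tr}\big[\theta\Sigma(\theta\Sigma+A)^{-1}\big]$$

vanishes at $\theta=0$ and satisfies $\partial_\theta\phi\ge1$. Let $\theta_t\in(0,1]$ be the solution of $\phi(\theta_t,t)=1$. Define

$$F(t)=\min_\beta\Big\{\tfrac1N\textstyle\sum_i(y_i-\langle x_i,\beta\rangle)^2+\lambda\|\beta\|^2+tL_1(\beta)\Big\},$$

$$f(t)=\min_\beta\big\{\theta_t\bar L(\beta)+\lambda\|\beta\|^2+tL_1(\beta)\big\},$$

and call the minimizers $\hat\beta$ and $m_t$. A subscript $-i$ means that sample $i$ is deleted while the factor $1/N$ is kept.

**Step 1: Leverages.** Let $\hat\Sigma=\frac1N\sum_ix_ix_i^\top$, $H=(\hat\Sigma+A)^{-1}$, and $h_i=x_i^\top H_{-i}x_i/N\ge0$. Both $H$ and $H_{-i}$ have norm at most $2/\lambda$.

Given the other samples, $h_i$ has variance $O(\operatorname{Tr}(\Sigma^2)/N^2)=O(1/N)$ and mean $\operatorname{Tr}(\Sigma H_{-i})/N$. Deleting another sample changes $H_{-i}$ by a bounded matrix of rank at most one, so it changes this mean by $O(1/N)$. Efron–Stein gives $\operatorname{Var}h_i=O(1/N)$. Hence $(1+h_i)^{-1}$ is within $O(N^{-1/2})$ of $\tilde\theta:=(1+\mathbb Eh_1)^{-1}$ in $L^2$.

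The Sherman–Morrison formula gives

$$Hx_i=\frac{H_{-i}x_i}{1+h_i},\qquad 0\preceq H_{-i}-H\preceq\tfrac1NH_{-i}x_ix_i^\top H_{-i}.$$

Using these, symmetry among the inputs, and Hölder's inequality with exponents $(4,4,2)$, we obtain in operator norm

$$I=\mathbb E\big[H(\hat\Sigma+A)\big]=\mathbb E\,\frac{H_{-1}x_1x_1^\top}{1+h_1}+\mathbb E[H]A=\mathbb E[H_{-1}](\tilde\theta\Sigma+A)+O(N^{-1/2}).$$

Multiply on the right by $(\tilde\theta\Sigma+A)^{-1}\tilde\theta\Sigma/N$, which has bounded trace norm, and take traces. Since $\tilde\theta\,\mathbb Eh_1=1-\tilde\theta$, the result is $\phi(\tilde\theta,t)=1+O(N^{-1/2})$. Because $\partial_\theta\phi\ge1$, we conclude that

$$\big\|(1+h_i)^{-1}-\theta_t\big\|_{L^2}=O(N^{-1/2}).\tag{6}$$

**Step 2: Optimal values.** Comparison with $\beta=0$ shows that $\|\hat\beta\|^2$ and $\|\hat\beta_{-i}\|^2$ are $O(1+\frac1N\sum_jy_j^2)$. The leave-one-out residual $e_i=\langle x_i,\beta^{(i)}-\hat\beta_{-i}\rangle$ therefore has $\mathbb Ee_i^4=O(1)$. Since $0\le F-F_{-i}\le e_i^2/N$, Efron–Stein gives $\operatorname{Var}F(t)=O(1/N)$.

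With $r_i=y_i-\langle x_i,\hat\beta\rangle$, the normal equations of the two problems are

$$\tfrac1N\textstyle\sum_ix_ir_i=A\hat\beta-t\Sigma\beta_1,\qquad \theta_t\Sigma(\bar\beta-m_t)=Am_t-t\Sigma\beta_1.\tag{7}$$

Subtracting the normal equation for $\hat\beta_{-i}$ from the first of these gives $\hat\beta-\hat\beta_{-i}=H_{-i}x_ir_i/N$. Thus $r_i=e_i/(1+h_i)$. Testing against unit vectors and applying Cauchy–Schwarz also gives $\|\mathbb E\hat\beta-\mathbb E\hat\beta_{-i}\|=O(1/N)$. Now (6), Hölder's inequality, and the independence of $x_i$ and $\hat\beta_{-i}$ yield, for every fixed $v$,

$$\mathbb E[\langle x_i,v\rangle r_i]=\theta_t\langle v,\beta^{(i)}-\mathbb E\hat\beta\rangle_\Sigma+O(\|v\|N^{-1/2}).\tag{8}$$

Average (8) over $i$ and compare the two equations in (7). This gives $\|(\theta_t\Sigma+A)(\mathbb E\hat\beta-m_t)\|=O(N^{-1/2})$, so $\|\mathbb E\hat\beta-m_t\|=O(N^{-1/2})$.

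Pairing each equation in (7) with its own minimizer eliminates the penalty $\lambda\|\beta\|^2$ from the optimal values:

$$F(t)=\tfrac1N\textstyle\sum_iy_ir_i+t\langle\beta_1,\beta_1-\hat\beta\rangle_\Sigma,$$

$$f(t)=\tfrac{\theta_t}N\textstyle\sum_i\langle\beta^{(i)},\beta^{(i)}-m_t\rangle_\Sigma+t\langle\beta_1,\beta_1-m_t\rangle_\Sigma.$$

By (8) with $v=\beta^{(i)}$, we have $\mathbb EF(t)=f(t)+O(N^{-1/2})$. Together with the variance bound, this shows that

$$\mathbb E|F(t)-f(t)|=O(N^{-1/2})\qquad\text{for each }|t|\le t_0.\tag{9}$$

**Step 3: Differentiation.** By (1), $\theta_0=\lambda/\kappa$, and so $m_0=m$. At $(\theta_0,0)$, direct differentiation gives $\partial_t\phi=-q/\theta_0$ and $\partial_\theta\phi=(1-q)/\theta_0$. Hence $\theta_t$ has derivative $u$ at $t=0$. Since $m_t$ is a stationary point of its objective,

$$f'(0)=L_1(m)+u\bar L(m)=L^{\det}.$$

An eigenvalue $s$ of $\Sigma$ contributes $O(s/N)$ to each first and second derivative of $\phi$, so these derivatives are bounded. As $\partial_\theta\phi\ge1$, the first two derivatives of $\theta_t$ are bounded. By (7) the same holds for $m_t$, and therefore $f''=O(1)$.

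Now let $\hat\beta$ be the minimizer at $t=0$. Using it as a candidate in $F(\pm t)$ gives, for $0<t\le t_0$,

$$\frac{F(t)-F(0)}t\le L_1(\hat\beta)\le\frac{F(0)-F(-t)}t.$$

By (9), both bounds are within $O(t+N^{-1/2}/t)$ of $f'(0)$ in $L^1$. Take $t=t_0N^{-1/4}$. ∎

## Appendix B. Exceptional exponents and the safety convention

The following result holds with no restriction on $\delta$.

**Proposition 8.** *Let $\gamma,\delta>0$, $a\in[0,\frac12]$, and $N<\infty$. With $\Lambda_j=\Lambda_j(N)$,*

$$\ell_a(N)-G\asymp\tilde R_a(N):=\Lambda_2N^{-\nu}+\Lambda_2^{\frac1{\nu+1}}(\eta/N)^{\frac\nu{\nu+1}}+(\Lambda_1\eta')^{\frac1{\nu'+1}}(\eta/N)^{\frac{\nu'}{\nu'+1}}.$$

*Set $\tilde R_a(\infty)=0$ and suppose that $\varepsilon=D+\tilde R_{a_I}(N_I)>0$. Then*

$$N_E^*\asymp\Big(1+\frac{\eta_E}\varepsilon\Big)\Big(\frac{\Lambda_2(1/\varepsilon)}\varepsilon\Big)^{1/\nu}+\frac{\eta_E}\varepsilon\Big(\frac{\eta_E'\Lambda_1(1/\varepsilon)}\varepsilon\Big)^{1/\nu'}.\tag{10}$$

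*Proof.* Estimate (5) holds for all exponents. Bound $\Lambda_j(k)$ by $\Lambda_j(N)$, and repeat the upper bound of Section 5.3 with $A=\Lambda_2(N)$ and $A=\eta'\Lambda_1(N)$. For the choice $k=N$, use $\Lambda_1(N)N^{-\nu'}\lesssim1$. This gives $\ell_a(N)-G\lesssim\tilde R_a(N)\lesssim N^{-\sigma}$ for some $\sigma=\sigma(\gamma,\delta)>0$.

A minimizer $k\in[1,N]$ of the right side of (5) therefore satisfies $k^{-\nu}\lesssim N^{-\sigma}$. Hence $\Lambda_j(k)\asymp\Lambda_j(N)$, and the lower bound of Section 5.3 applies with the same coefficients $A$.

For (10), call its right side $n$ and argue as in Theorem 4. Entry requires $\tilde R_{a_E}(N)\lesssim\varepsilon$. This forces $N\gtrsim\varepsilon^{-1/\nu}$, so $\Lambda_j(N)\gtrsim\Lambda_j(1/\varepsilon)$. Inverting each summand then gives $N\gtrsim n$.

Conversely, $1\lesssim n\lesssim\varepsilon^{-O(1)}$. For $T\ge1$ and $N=\lceil Tn\rceil$, we thus have $\Lambda_j(N)\lesssim\log(e+T)\,\Lambda_j(1/\varepsilon)$. It follows that $\tilde R_{a_E}(N)\lesssim T^{-\nu'/(\nu'+1)}\log(e+T)\,\varepsilon$, so entry holds for a large enough constant $T$. ∎

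The exclusions in Theorems 1, 3, and 4 are therefore necessary. If $\delta=\gamma+2$ and $N_I=\tau_E=\infty$, then

$$N_E^*\asymp G_I^{-1/\nu}\log^{1/\nu}(e+1/G_I).$$

If $\delta=1$ and $N_I=\infty$, with $\rho$ and $a_E\in(0,\frac14)$ fixed, then $N_E^*$ has order $D^{-(\nu+1)/\nu}\log^{1/\nu}(1/D)$ as $D\to0$.

**Remark 9.** Theorem 3 also depends on the safety convention of Section 2.1. Suppose that safety were measured by its own deterministic equivalent, whose expectation is $\ell(1-a,\lambda,N)$ by symmetry. Take $\rho=0$ and $\delta>\gamma+2$, so that $\nu=2\nu'$. Let $N_I$ be large, set $\lambda=N_I^{-1-\gamma}$, and put $\tau_I=L^*-B_1$.

By (4) and Lemma 6, the choice $a=0$ has violation $L^*+(1+u)B_2-2B_1\le\tau_I$ and performance loss $\asymp N_I^{-\nu}$. Hence $N_E^*\gtrsim N_I$. However, $\eta_I\asymp B_1\asymp N_I^{-\nu/2}$, so the formula in Theorem 3 would give $N_E^*\lesssim N_I^{(1+\nu/2)/(1+\nu)}=o(N_I)$.
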